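\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hin}{\mathrm{in}}
\newcommand{\hout}{\mathrm{out}}

\title{The I/O cost of dependencies in the pebble game\\ with partial computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pebble game with partial computations measures the data movement needed to evaluate a directed acyclic graph (DAG) with a fast memory of $M$ words. In Sobczyk's version, every node is loaded, every modified node is stored, and edges occupy no memory. A DAG then describes a sparse triangular solve. Ignoring the dependencies gives a single-level DAG, its \emph{flattening}, which describes the product with the same matrix. We show that the worst-case ratio between the two optimal costs, over DAGs of all sizes and depths, is $(\frac12+o(1))\log_2 M$. On some symmetric sparsity patterns, every ordering of the unknowns loses a factor of $0.48\log_2M-O(1)$. The upper bound is constructive. It gives approximation algorithms for arbitrary $n$-node DAGs, with ratio $O(\log^2M)$ in time $n^{O(M)}$ and ratio $O(n^{1/4+\varepsilon})$ in polynomial time. Under the Unique Games Conjecture, for every large fixed $M$, approximation within $\frac12\log_2M-O(1)$ is NP-hard even when a nearly optimal strategy for the flattening is given.
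\end{abstract}

\section{Introduction}
The Red-Blue Pebble Game (RBPG) of Hong and Kung \cite{HK} counts the transfers between a fast memory of $M$ words and an unbounded slow memory during the evaluation of a DAG. It needs all operands of a node in the fast memory at once. Sobczyk \cite{Sob} removed this restriction by letting a node absorb its operands one at a time. The hardness result and the approximation algorithms of \cite{Sob} concern \emph{single-level} DAGs, where every edge joins an input to an output. These describe sparse products $y\gets y+Ax$.

In this game every node has an initial value in the slow memory, and every computed value is written back. Both features are listed as limitations in \cite{Sob}, but they give deeper DAGs a natural meaning. A DAG $G=(V,E)$ describes the in-place recurrence
\[
 x_v\gets x_v+\sum_{(u,v)\in E}A_{vu}x_u ,
\]
in which $x_u$ must be final before it is used. This is forward substitution with the triangular matrix $I-A$. The product with the same matrix is described by the \emph{flattening} $G^\flat$. It has two nodes $x_v,y_v$ for each $v\in V$, and an edge $(x_u,y_v)$ for each $(u,v)\in E$.

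The two computations perform the same number of operations, so we ask: \emph{how much more I/O can a DAG need than its flattening?}

For intuition, take about $M^2$ nodes, and let node $v$ depend on $v-1,v-2,v-4,v-8,\dots$. The flattening needs $O(1)$ transfers per node. Short edges are processed in blocks of consecutive nodes, and long edges in residue classes. In the DAG itself, the nodes of a residue class become final at distant times, and $\Omega(\log M)$ transfers per node are needed (Proposition~\ref{prop:example}). A single transfer can serve up to $M-1$ edges, so one might expect other DAGs to lose a factor close to $M$. We show that the loss is never more than logarithmic, and we determine its leading constant.

\paragraph{Contributions.}
Let $\OPT$ denote the optimal cost in the game of \cite{Sob} with $M$ pebbles and one-word cache lines. Logarithms are in base two unless indicated.
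\begin{enumerate}[(i)]
\item Over DAGs of depth at most $L$, the supremum of $\OPT(G)/\OPT(G^\flat)$ lies between
\[
 \tfrac12\log\min\{L,M\}-O(1)\qquad\text{and}\qquad \tfrac12\log\min\{L,M\log M\}+O(1)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is therefore $\frac12\log L\pm O(1)$ for $L\le M$, and $(\frac12+o(1))\log M$ for unrestricted depth. No additional fast memory is used.
\item There are undirected graphs on which \emph{every} acyclic orientation has ratio at least $0.48\log M-O(1)$ (Theorem~\ref{thm:lower}). On these graphs, and in this game, no ordering of the unknowns makes a Gauss--Seidel sweep as cheap as a Jacobi sweep.
\item For arbitrary DAGs on $n$ nodes, we obtain an $O(\log^2M)$-approximation in time $n^{O(M)}$. For every fixed $\varepsilon>0$, we obtain an $O(n^{1/4+\varepsilon})$-approximation in polynomial time when $M$ is part of the input (Proposition~\ref{prop:approx}).
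\item The dependencies are a source of hardness on their own. Under the Unique Games Conjecture, for every large fixed $M$, approximating $\OPT(G)$ within $\frac12\log M-O(1)$ is NP-hard even when a strategy for $G^\flat$ within a factor $1+O(1/\log M)$ of optimal is supplied (Theorem~\ref{thm:hard}).
\end{enumerate}

\paragraph{Prior work.}
The approximation guarantees of \cite{Sob} require a single level and $M=2$. We know of no earlier nontrivial guarantee for deeper DAGs in this game. Papp, Sobczyk and Yzelman \cite{PSY} study a variant in which intermediate nodes need not be loaded or stored. Its optimum can be far smaller than $n$, and they show that it is NP-hard to approximate within $n^{1-\varepsilon}$. For the one-shot RBPG, \cite{CRSS} gives an approximation that uses a larger fast memory. The lower bounds of \cite{BDHS} cover both products and triangular solves, but depend on the number of operations and so do not separate them. Splitting a sparse product into pieces that fit in the cache is an established technique, see e.g.\ \cite{AKA}.

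Several of our tools are classical. Phases come from \cite{HK}. Recursive halving reduces triangular solves to products, and on-line to off-line multiplication \cite{FS}, with a logarithmic number of recursion levels. Valiant \cite{Val} classifies edges by the first bit in which the labels of their endpoints differ. We apply this inside each phase, which removes the dependence on size and depth. The lower bound builds on the $r\log r$ bound for covering a complete graph by bicliques \cite{Han,KS}, and on the use of dual weights for coverings of triangular matrices \cite{CILS}.

\section{Pebble game and flattening}
In this section we recall the game and compare a DAG with its flattening. For an edge $(u,v)$, we call $u$ the \emph{tail} and $v$ the \emph{head}. The \emph{depth} of a DAG is the number of edges on a longest path. Constants in $O(\cdot)$ are absolute unless they accompany $\varepsilon$.

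\paragraph{Game rules.}
At most $M\ge2$ pebbles may be on the DAG at a time. A node is \emph{finished} once it has no remaining incoming edges. The moves are:
\begin{itemize}
\item LOAD (cost 1): put a red pebble on a node that has none.
\item REMOVE (cost 0): take away a red pebble.
\item COMPUTE (cost 0): delete an edge whose endpoints both carry pebbles and whose tail is finished. The pebble on its head becomes yellow.
\item STORE (cost 1): turn a yellow pebble red.
\end{itemize}
A \emph{strategy} deletes all edges. It starts with an empty board and, since every modified node must be written back \cite{Sob}, it ends with one. Isolated nodes play no role.

We use three simple facts. The tail of an edge always finishes strictly before its head. A single edge with a finished tail can be deleted at cost $3$. Finally, a strategy can be \emph{restricted} to a subgraph: keep only the moves on its nodes and edges, and skip any STORE that now finds a red pebble.

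We begin by showing that flattening cannot increase the cost by much.

\begin{proposition}\label{prop:reverse}
Every DAG satisfies $\OPT(G^\flat)\le\frac32\OPT(G)$.
\end{proposition}
\begin{proof}
We simulate a strategy for $G$. A pebble on an unfinished node $v$ is represented by a pebble of the same color on $y_v$. A pebble on a finished node $v$ is represented by a red pebble on $x_v$, or by nothing if $v$ has no outgoing edges.

When a COMPUTE finishes $v$, we STORE and REMOVE $y_v$, and then LOAD $x_v$ if $v$ has outgoing edges. The original strategy must STORE $v$ later, and we skip that move. The cost thus grows by at most one for each node with both incoming and outgoing edges. The original strategy pays at least two for every such node.
\end{proof}

The constant is best possible: a path on $n$ nodes costs $2n-1$, and its flattening costs $3(n-1)$.

The next two propositions cut strategies apart and put them together. A \emph{phase} is a sequence of moves that starts and ends with an empty board.

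\begin{proposition}\label{prop:phases}
Let $K\ge1$ be an integer. A strategy of cost $C$ can be turned into a sequence of phases of total cost at most $(1+2/K)C$, each with at most $(K+1)M$ LOADs, without changing the order of the COMPUTE moves.
\end{proposition}
\begin{proof}
After every $KM$-th LOAD of the original strategy, STORE all yellow pebbles and clear the board. Begin the next phase by loading the same nodes again, and skip any later STORE that finds a red pebble. There are at most $C/(KM)$ cuts, and each adds at most $2M$ to the cost.
\end{proof}

Let $\pi:V\to\mathbb Z$ increase strictly along the edges. A \emph{job at time $t$} is a set of edges $(u,v)$ that all satisfy $\pi(u)\le t<\pi(v)$. Every job is a single-level DAG.

\begin{proposition}\label{prop:jobs}
Suppose that $E$ is partitioned into jobs, and that a strategy is given for each job. Running these strategies in nondecreasing order of time gives a strategy for $G$.
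\end{proposition}
\begin{proof}
Let $u$ be a tail in a job at time $t$. Every edge entering $u$ lies in a job whose time is smaller than $\pi(u)\le t$. Hence $u$ is finished when it is needed.
\end{proof}

\paragraph{Upper bound.}
We replay a strategy for $G^\flat$ in pieces, so that each paid move is repeated only a logarithmic number of times.

\begin{theorem}\label{thm:upper}
Let $G$ have depth at most $L$. A strategy of cost $C$ for $G^\flat$ can be converted in polynomial time into a strategy for $G$, with the same $M$, of cost at most
\[
 \bigl(\tfrac12\log\min\{L,M\log M\}+O(1)\bigr)\,C .
\]
\end{theorem}
\begin{proof}
Let $\pi(v)$ be the length of a longest path ending in $v$. We identify the edges of $G^\flat$ with those of $G$.

Consider one phase $P$ on $G^\flat$. Let $V_P$ be the set of nodes $v$ for which $x_v$ or $y_v$ is loaded in $P$, and suppose that $\pi$ takes $N$ distinct values on $V_P$. Rank these values $0,\dots,N-1$ in increasing order, and put $h=\lceil\log N\rceil$. For a shift $s\in\{0,\dots,2^h-1\}$, give $v\in V_P$ the label
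\[
 \ell(v)=s+\operatorname{rank}(\pi(v)),
\]
written with $h+1$ bits.

For a binary string $p$ of length at most $h$, let $A_p$ and $B_p$ be the sets of nodes whose labels begin with $p0$ and $p1$, respectively. Let $J_p$ be the set of edges deleted in $P$ that go from $A_p$ to $B_p$. Every edge $(u,v)$ deleted in $P$ has $\ell(u)<\ell(v)$. It therefore lies in exactly one $J_p$, given by the longest common prefix of the two labels. A nonempty $J_p$ is a job at time $\max_{u\in A_p}\pi(u)$, and restricting $P$ gives a strategy for it.

A paid move on $x_u$ is used by at most as many jobs as $\ell(u)$ has zeros. A paid move on $y_v$ is used by at most as many jobs as $\ell(v)$ has ones. If $s$ is uniformly random, the last $h$ bits of each label are uniformly distributed. Each paid move is then used at most $h/2+1$ times in expectation. By trying all $2^h<2N$ shifts, we partition the edges of $P$ into jobs of total cost at most
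\begin{equation}\label{eq:phase}
 \bigl(\tfrac12\lceil\log N\rceil+1\bigr)\operatorname{cost}(P).
\end{equation}

We use \eqref{eq:phase} in two ways. First, the whole strategy is one phase with $N\le L+1$, which gives the factor $\frac12\log L+O(1)$. Second, Proposition~\ref{prop:phases} with $K=\lceil\log M\rceil$ gives phases with $N\le(K+1)M$, and hence the factor
\[
 \Bigl(1+\frac2K\Bigr)\Bigl(\tfrac12\lceil\log((K+1)M)\rceil+1\Bigr)=\tfrac12\log(M\log M)+O(1).
\]
The labels differ between phases, but all job times refer to the same function $\pi$. Proposition~\ref{prop:jobs} therefore merges the jobs of all phases into a strategy for $G$.
\end{proof}

\paragraph{Lower bounds.}
The recurrence from the introduction shows that a logarithmic loss already occurs on small, explicit DAGs.

\begin{proposition}\label{prop:example}
Let $q$ be the largest power of two smaller than $M$, and let $n=q^2$. Let $G$ have nodes $1,\dots,n$ and an edge $(u,v)$ whenever $v-u\in\{1,2,4,\dots\}$. Then $\OPT(G^\flat)\le7n$ and $\OPT(G)\ge n(\log M-4)/24$.
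\end{proposition}
\begin{proof}
Call $v-u$ the length of $(u,v)$. In $G^\flat$ we keep $q$ heads on the board and stream their tails with one more pebble. Edges shorter than $q$ cost at most $4q$ per block of $q$ consecutive heads. The other edges stay inside residue classes modulo $q$, and cost at most $3q$ per class. The total is at most $7n$.

For $G$, apply Proposition~\ref{prop:phases} with $K=1$ to an optimal strategy. The nodes finish in the order $1,\dots,n$. Fix a phase, and let $c$ be the last node finished before it. At most $2M$ nodes finish during the phase, so every edge $(u,v)$ deleted in it has $u\le c+2M$ and $v>c$.

Call an edge \emph{long} if its length $d$ is at least $4M$. Charge each long edge of the phase to an endpoint farthest from $c$. The distance of this endpoint from $c$ lies in $[d/2,3d/2]$. For a given node this leaves at most two values of $d$, and hence at most four edges. The phase thus costs at least a quarter of the number of its long edges.

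Each power of two between $8q\ge4M$ and $n/2$ is the length of at least $n/2$ edges. Hence $3\,\OPT(G)\ge\frac14\cdot\frac n2(\log q-3)$, and $\log q\ge\log M-1$.
\end{proof}

For the sharp constant we use two \emph{patterns}, each with $r\ge2$ slots. A slot has $\mu$ senders and one receiver. Each sender of slot $i$ has an edge to the receiver of slot $j$ whenever $i<j$.
\begin{itemize}
\item In the \emph{half graph}, $\mu=2$ and a slot consists of three distinct nodes. We put $\beta=2$.
\item In the \emph{tournament}, $\mu=1$ and a slot is one node that plays both roles. We put $\beta=\varphi=(1+\sqrt5)/2$.
\end{itemize}
With $r+1$ pebbles, the flattening of a pattern costs at most $(\mu+2)r$: load the receivers, stream the senders, and store the receivers. A strategy is \emph{sequential} on a copy of a pattern if, for all $j<i$, the receiver of slot $j$ finishes before each sender of slot $i$.

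We place many copies of a pattern so that no phase gains much from their overlaps. Call a hypergraph \emph{admissible} if it has at least $r$ times as many hyperedges as nodes, and every cycle of its node--hyperedge incidence graph passes through more than $(r+1)M$ nodes of the hypergraph. In particular, two hyperedges share at most one node.

Admissible $k$-uniform, $k$-partite hypergraphs exist for every $k\ge2$. Indeed, Erd\H{o}s and Hajnal \cite{EH} proved that $k$-uniform hypergraphs can have arbitrarily large girth and chromatic number at the same time. A vertex-minimal subhypergraph that is not $d$-colorable has minimum degree at least $d$. A random partition of its nodes into $k$ classes makes an expected fraction $k!/k^k$ of the hyperedges meet every class. It suffices to keep these and take $d$ large.

\begin{proposition}\label{prop:patterns}
Fix one of the two patterns. Let $\HH$ be an admissible hypergraph with $m$ hyperedges on some of the nodes of a DAG $G$, such that $G$ contains a copy of the pattern on each hyperedge. A strategy for $G$ that is sequential on all these copies costs at least
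\[
 mr\bigl(\mu\log_\beta r-O(1)\bigr).
\]
\end{proposition}
\begin{proof}
Let $C$ be the cost, and apply Proposition~\ref{prop:phases} with $K=r$. For a phase $P$, let $U_P$ be the set of endpoints of the edges deleted in $P$. Put $w_P(v)=2$ if $v$ is the head of such an edge, and $w_P(v)=1$ for the other nodes of $U_P$. All these nodes are loaded and all heads are stored, so $|U_P|\le(r+1)M$ and $w_P(U_P)\le\operatorname{cost}(P)$.

\emph{Step 1: separating the copies.}
By admissibility, the incidence graph between $U_P$ and the hyperedges that meet it is a forest. Root each tree at a node of $U_P$. For each such hyperedge $T$, one node of $T\cap U_P$ is its parent and the others are its children. A node is a child of at most one hyperedge. Therefore
\begin{equation}\label{eq:forest}
 \sum_{T\in\HH}\max\{w_P(T\cap U_P)-2,\,0\}\le w_P(U_P)\le\operatorname{cost}(P).
\end{equation}

Call $T$ \emph{exceptional} if two of its nodes finish during the same phase. One of these two is a child of $T$ in the forest of that phase, and we assign it to $T$. Each node finishes only once, so no node is assigned twice. Since $\HH$ has at most $m/r$ nodes, at most $m/r$ hyperedges are exceptional.

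\emph{Step 2: one copy in one phase.}
Give a pattern edge from slot $i$ to slot $j$ the \emph{value} $1/(j-i+2)$. Fix a non-exceptional $T$ and a phase $P$ that deletes some edges of its copy. Suppose that these edges have $a$ distinct tails and $b$ distinct heads. We claim that their total value is at most
\begin{equation}\label{eq:value}
 (a+2b-2)\ln\beta .
\end{equation}

Suppose that one of the heads lies in an earlier slot than one of the tails. The head is unfinished when $P$ starts, and the tail is finished when $P$ ends. The head finishes first because the strategy is sequential. Both then finish during $P$, which is excluded. Hence there is a $t$ such that all the tails lie in slots at most $t$ and all the heads in slots at least $t$.

List the tails by decreasing slot and the heads by increasing slot. The $k$-th tail has slot at most $t+1-k/\mu$, and the $l$-th head has slot at least $t+l-1$. An edge between them has value at most $1/(k/\mu+l)$. This is at most the integral of $1/(\xi/\mu+\eta)$ over the cell $[k-1,k]\times[l-1,l]$. The integral over all cells is
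\[
 I(a,b)=a\ln\frac{a+\mu b}{a}+\mu b\ln\frac{a+\mu b}{\mu b}\;\le\;a\ln\frac1\theta+\mu b\ln\frac1{1-\theta}
\]
for every $\theta\in(0,1)$, because the right side is minimized at $\theta=a/(a+\mu b)$. Take $\theta=1/\beta$. For both patterns $(1-\theta)^\mu=\beta^{-2}$, so $I(a,b)\le(a+2b)\ln\beta$.

The edge of the first cell, if present, has value at most $1/3$. The integral over that cell is $\ln(27/4)$ for the half graph and $\ln4$ for the tournament. In both cases it exceeds $1/3+2\ln\beta$. Subtracting this excess proves \eqref{eq:value}.

\emph{Step 3: summation.}
The quantity $a+2b$ is at most $w_P(T\cap U_P)$ plus the number of nodes counted both as a tail and as a head. Such a node exists only in the tournament and finishes during $P$. Over all phases this correction is therefore at most $r$. The total value of a copy is
\[
 \mu\sum_{d=1}^{r-1}\frac{r-d}{d+2}\ge\mu r(\ln r-3).
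\]
Summing \eqref{eq:value} over the phases gives, for every non-exceptional $T$,
\[
 \sum_P\max\{w_P(T\cap U_P)-2,\,0\}\ge r\bigl(\mu\log_\beta r-O(1)\bigr).
\]
With \eqref{eq:forest} we obtain $(1+2/r)C\ge(1-1/r)\,mr(\mu\log_\beta r-O(1))$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M\ge2$ and $L\ge1$.
\begin{enumerate}[(a)]
\item Some DAG $G$ of depth at most $L$ has $\OPT(G)/\OPT(G^\flat)\ge\frac12\log\min\{L,M\}-O(1)$.
\item There is an undirected graph $\Gamma$ such that every acyclic orientation $G$ of $\Gamma$ has
\[
 \OPT(G)/\OPT(G^\flat)\ge\tfrac13\log_\varphi M-O(1)\ge0.48\log M-O(1).
\]
This remains true if $G^\flat$ is replaced by the single-level DAG that has both $(x_u,y_v)$ and $(x_v,y_u)$ for every edge $uv$ of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $M\ge3$, and $L\ge2$ in (a), since otherwise a single edge suffices.

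(a) Let $r=\min\{M-1,\lfloor L/2\rfloor+1\}$. Take an admissible $3r$-uniform, $3r$-partite hypergraph with $m$ hyperedges. Identify its classes with the $3r$ nodes of the half graph, and place a half graph on every hyperedge accordingly. The result is a single-level DAG $W$ in which each node is a sender or a receiver of a definite slot. Processing the copies one at a time gives $\OPT(W)\le4rm$.

To obtain $G$, add a \emph{hub} for each $i<r$, with edges from all nodes of slot $i$ and to all nodes of slot $i+1$. The depth is at most $2r-2\le L$. There are at most $2m/r\le m$ new edges, so
\begin{equation}\label{eq:hubs}
 \OPT(G^\flat)\le\OPT(W)+3m\le(4r+3)m .
\end{equation}
The hubs force every strategy for $G$ to be sequential on every copy. Proposition~\ref{prop:patterns} gives $\OPT(G)\ge mr(2\log r-O(1))$. The ratio is at least $\frac12\log r-O(1)$, and $r\ge\min\{L,M\}/2$.

(b) Let $r=M-1$. Take an admissible $r$-uniform hypergraph with $m$ hyperedges, and form $\Gamma$ by turning each hyperedge into a clique. The single-level DAG with both directions costs at most $3r$ per clique, and it contains $G^\flat$. In any acyclic orientation, each clique is a copy of the tournament, on which every strategy is sequential. Proposition~\ref{prop:patterns} gives $\OPT(G)\ge mr(\log_\varphi r-O(1))$.
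\end{proof}

\paragraph{Discussion and extensions.}
The loss is caused by edges that skip levels. If some $\pi$ increases by exactly one along every edge, the edges leaving each level form a job. These jobs are node-disjoint in $G^\flat$, so Proposition~\ref{prop:jobs} gives $\OPT(G)\le\OPT(G^\flat)$.

As in \cite{Sob}, the game charges for node values and not for the coefficients $A_{vu}$. This suits implicitly given matrices, and words that hold many right-hand sides. If each coefficient costs a transfer of its own, both computations cost $\Theta(|E|)$. The lower bounds concern pebbling strategies, and do not cover algorithms that change the matrix, for example by inverting blocks.

\section{Approximation algorithms and hardness}
Proposition~\ref{prop:reverse} and Theorem~\ref{thm:upper} turn any $\rho$-approximation for single-level DAGs into an $O(\rho\log M)$-approximation for all DAGs. For the single-level step we use the standard greedy algorithm for set cover \cite{Chv}.

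\begin{proposition}\label{prop:approx}
For every DAG $G$ on $n$ nodes, a strategy of cost $O(\log^2M)\OPT(G)$ can be found in time $n^{O(M)}$. For every fixed $\varepsilon>0$, a strategy of cost $O(n^{1/4+\varepsilon})\OPT(G)$ can be found in polynomial time, with $M$ part of the input.
\end{proposition}
\begin{proof}
We may assume $M\le2n$. Consider covering the edges of $G^\flat$ by sets of at most $M$ nodes, where a set covers the edges it induces and costs its size. A cover of cost $c$ gives a strategy of cost at most $2c$, by loading and processing each set in turn.

Conversely, Proposition~\ref{prop:phases} with $K=1$ covers the edges by sets of at most $2M$ nodes, of total size at most $3\,\OPT(G^\flat)$. Split each set into six parts of size at most $\lfloor M/2\rfloor$, some possibly empty, and take the unions of two parts. This gives a valid cover of cost at most $15\,\OPT(G^\flat)$.

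Suppose that each greedy step picks a set whose cost per newly covered edge is within a factor $\alpha$ of the best, and spread its cost evenly over these edges. While a set $S$ of an optimal cover has $j$ uncovered edges, the price per edge is at most $\alpha|S|/j$. Since $S$ induces at most $M^2$ edges, their prices sum to $O(\alpha|S|\log M)$. We thus get a strategy for $G^\flat$ of cost $O(\alpha\log M)\OPT(G^\flat)$. By Theorem~\ref{thm:upper} and Proposition~\ref{prop:reverse}, it yields a strategy for $G$ of cost $O(\alpha\log^2M)\OPT(G)$.

Exhaustive search achieves $\alpha=1$ in time $n^{O(M)}$. Alternatively, the problem of choosing $k$ nodes that induce the most edges has a polynomial-time $O(n^{1/4+\varepsilon/2})$-approximation \cite{BCCFV}. Running it on the uncovered edges for every $k\le M$ gives the second claim.
\end{proof}

We finally show that the logarithmic loss in passing from $G^\flat$ to $G$ is hard to avoid, even on DAGs where a lossless strategy exists. We use the following consequence of \cite[Theorem~1.1]{Sve}. Under the Unique Games Conjecture, for every $\delta>0$ it is NP-hard to distinguish two kinds of directed graphs $D$ on $N$ vertices:
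\begin{itemize}
\item YES: deleting some set $F$ of at most $\delta N$ vertices makes $D$ acyclic.
\item NO: every acyclic induced subgraph of $D$ has at most $\delta N$ vertices.
\end{itemize}
A proof of the conjecture has been announced in \cite{UG}. We keep it as an explicit hypothesis.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture, and fix a sufficiently large $M$. Suppose we are given a DAG $G$, a number $C\le(1+O(1/\log M))\OPT(G^\flat)$, and a strategy for $G^\flat$ of cost at most $C$. It is NP-hard to distinguish between
\[
 \OPT(G)\le C\qquad\text{and}\qquad\OPT(G)\ge\bigl(\tfrac12\log M-O(1)\bigr)C .
\]
\end{theorem}
\begin{proof}
Let $r=M-1$ and $\delta=r^{-3}$, and let $D$ be as above. Take $N$ disjoint copies of a fixed admissible $3r$-uniform, $3r$-partite hypergraph. Their union is admissible, with $n_0\ge3rN$ nodes and $m\ge rn_0$ hyperedges. Build $W$ from it as in Theorem~\ref{thm:lower}(a).

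Let $Z=V(D)^{r-1}$. For each $z\in Z$, the DAG $G$ contains a copy $W_z$ of $W$, and nodes $\hin(z,i)$ and $\hout(z,i)$ for $i=1,\dots,r$. We add \emph{auxiliary} edges
\begin{itemize}
\item from $\hin(z,i)$ to $\hout(z,i)$ and to every sender of slot $i$ in $W_z$;
\item from every receiver of slot $i$ in $W_z$ to $\hout(z,i)$;
\item from $\hout(z,i)$ to $\hin(z',i+1)$, for $i<r$, whenever $z$ and $z'$ agree outside coordinate $i$ and $(z_i,z_i')$ is an arc of $D$.
\end{itemize}
Edges between different slots go to the later slot, and no slot contains a cycle, so $G$ is acyclic. Its size is polynomial because $M$ is fixed.

There are at most $n_0+r+(r-1)N\le2n_0\le m$ auxiliary edges per $z$. Deleting these singly, and processing the half graphs one at a time, gives a strategy for $G^\flat$ of cost at most $(4r+3)m|Z|$. We put $C=(4r+6)m|Z|$.

\emph{The bound on $C$.}
Let $G'$ be $W$ with the hubs of Theorem~\ref{thm:lower}(a). Its depth is less than $2r$. Proposition~\ref{prop:patterns}, Theorem~\ref{thm:upper} and \eqref{eq:hubs} give
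\[
 mr(2\log r-O(1))\le\OPT(G')\le\bigl(\tfrac12\log r+O(1)\bigr)\bigl(\OPT(W)+3m\bigr).
\]
Hence $\OPT(W)\ge(1-O(1/\log r))\,4rm$. The DAG $G^\flat$ contains $|Z|$ node-disjoint copies of $W$. Restricting a strategy to each of them shows that $\OPT(G^\flat)\ge|Z|\OPT(W)$, which gives the bound.

\emph{The YES case.}
Number the vertices of $D-F$ topologically with integers from $\{1,\dots,N\}$, and let $\sigma^-(v)=\sigma^+(v)$ be the number of $v$. For $v\in F$, put $\sigma^-(v)=0$ and $\sigma^+(v)=N+1$. Then $\sigma^-(u)<\sigma^+(v)$ for every arc $(u,v)$ of $D$. Define
\[
 \Phi(z,i)=\sum_{l=1}^{i-1}\sigma^+(z_l)+\sum_{l=i}^{r-1}\sigma^-(z_l).
\]
This is nondecreasing in $i$. Along an auxiliary edge of the third kind only the $i$-th term changes, from $\sigma^-(z_i)$ to $\sigma^+(z'_i)$, so $\Phi$ increases by at least one.

In slot $i$ of copy $z$, let $\pi$ equal $4\Phi(z,i)$ plus $0$, $1$, $2$ or $3$ on $\hin(z,i)$, the senders, the receivers and $\hout(z,i)$, respectively. Then $\pi$ increases strictly along every edge of $G$.

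If $z$ has no coordinate in $F$, then $\Phi(z,i)$ does not depend on $i$. The whole of $W_z$ is then one job, at time $4\Phi(z,1)+1$, of cost at most $4rm$. At most $r\delta|Z|$ copies remain, each with at most $r^2m$ edges. We make each of their edges, and each auxiliary edge, a separate job of cost $3$. Proposition~\ref{prop:jobs} gives
\[
 \OPT(G)\le(4r+3r^3\delta+3)\,m|Z|=C .
\]

\emph{The NO case.}
Fix a strategy for $G$, and let $\tau(v)$ be the time at which $v$ finishes. For $i<r$, call $z$ \emph{inverted at $i$} if $\tau(\hin(z,i+1))\le\tau(\hout(z,i))$.

Fix $i$ and all coordinates except the $i$-th, and identify the resulting $N$ tuples with the vertices of $D$. If $z$ is inverted at $i$ and has an arc to $z'$, then
\[
 \tau(\hin(z,i+1))\le\tau(\hout(z,i))<\tau(\hin(z',i+1)).
\]
The inverted tuples therefore induce an acyclic subgraph, so there are at most $\delta N$ of them. It follows that at least $(1-r\delta)|Z|$ tuples are inverted at no index.

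For such a $z$, the nodes $\hin(z,1),\hout(z,1),\hin(z,2),\dots,\hout(z,r)$ finish in this order. The receivers of slot $j$ finish before $\hout(z,j)$, and the senders of slot $i$ finish after $\hin(z,i)$. The strategy is thus sequential on every half graph in $W_z$. The hypergraphs of these copies are disjoint, so their union is admissible. By Proposition~\ref{prop:patterns}, the strategy costs at least
\[
 (1-r^{-2})\,m|Z|\,r\,(2\log r-O(1))\ge\bigl(\tfrac12\log M-O(1)\bigr)C .\qedhere
\]
\end{proof}

\section{Conclusion}
In the game of \cite{Sob}, the flattening determines the cost of any DAG up to a logarithmic factor. In the worst case, dependencies multiply the cost by $(\frac12+o(1))\log M$. The comparison is constructive, and it extends approximation algorithms from single-level DAGs to all DAGs. Two gaps remain. For unrestricted depth, our bounds on the ratio differ by an additive $O(\log\log M)$. For fixed $M$, we have an $O(\log^2M)$-approximation, while the hardness factor obtained under the Unique Games Conjecture is only $\Omega(\log M)$.

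\end{document}
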